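# Exploring Mixture Markov Games without Rewards: Kernel Effective Dimension and a Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player zero-sum Markov games whose transitions lie in a reproducing kernel Hilbert space, when the reward is revealed only after exploration. The effective dimension used for these games lets the value function change from sample to sample. We compare it with the information gain $\gamma(T)$ of a single value function. Suppose that $\gamma(T)=O(T^\kappa)$. With a known reward, the minimax number of episodes needed for an $\epsilon$-approximate Nash equilibrium is $\tilde\Theta(\epsilon^{-2/(1-\kappa)})$ for every $\kappa<1$. With a late reward, we prove that it is $\tilde\Theta(\epsilon^{-(2-2\kappa)/(1-2\kappa)})$ for $\kappa<1/2$. For $\kappa\ge1/2$ it grows polynomially with the size of the game, even at constant accuracy. Our algorithm runs in polynomial time. Its analysis rests on an inequality that replaces many value functions by one, which also gives a sharp bound on the usual effective dimension in terms of $\gamma$.

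## 1 Introduction

Markov games are the standard model of competitive reinforcement learning. When the state and action spaces are large, learning requires structure. Nearly optimal rates are known for linear mixture games (Chen et al., 2022a) and for linear games (Li et al., 2027).

Li et al. (2022) introduced *kernel mixture games*, in which the transition probabilities belong to a reproducing kernel Hilbert space (RKHS). Each value function $V$ then induces its own kernel $k_{V,V}$ on state-action triples. Their regret bound depends on an effective dimension $\Gamma(T)$, an information gain in which each of the $T$ samples may carry a different value function.

A given game has only one Nash value function per step. This suggests a smaller quantity, the largest information gain $\gamma(T)$ of a single kernel $k_{V,V}$. However, a learner who has not yet seen the reward must prepare for any value function. This leads to the following question: *If every single value function has small information gain, how many episodes are needed to learn the game before its reward is known?*

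We answer it for bounded kernels with $\gamma(T)=O(T^\kappa)$. Our contributions are as follows.

(i) We prove that $D$ different value functions can be replaced by one if the sample size is multiplied by about $D$ (Theorem 1). This yields the sharp bound $\Gamma(T)=\tilde O(T^{(1-\kappa)/(2-3\kappa)})$ for $\kappa<1/2$. For $\kappa\ge1/2$, $\Gamma$ can be linear.

(ii) We give a polynomial-time algorithm, `KernelExplore`, and a lower bound that matches it in $\epsilon$. A late reward changes the exponent of the sample complexity for every $\kappa>0$, and the new exponent diverges at $\kappa=1/2$.

(iii) We show that the same threshold applies when all rewards must be served simultaneously. As a benchmark, we verify that it is absent when the reward is known.

The table lists the number of episodes needed. Here $\mathcal Z$ is the set of state-action triples.

| Task | $0<\kappa<1/2$ | $1/2\le\kappa<1$ |
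|---|---|---|
| Known reward | $\tilde\Theta(\epsilon^{-2/(1-\kappa)})$ | $\tilde\Theta(\epsilon^{-2/(1-\kappa)})$ |
| Late reward | $\tilde\Theta(\epsilon^{-(2-2\kappa)/(1-2\kappa)})$ | $\Omega(\lvert\mathcal Z\rvert^{1/3})$ at $\epsilon=1/5$ |
| All rewards | $\tilde O(\epsilon^{-(4-6\kappa)/(1-2\kappa)})$ | $\Omega(\lvert\mathcal Z\rvert^{1/3})$ at $\epsilon=1/5$ |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_M^2=x^\top Mx$. The map $\Pi_{[a,b]}$ clips to $[a,b]$. A *test function* is a function of the state with values in $[-1,1]$. The notation $\tilde O$ hides a polynomial in the horizon $H$, the constants $B,\gamma_0$ defined below, and the logarithms of $|\mathcal Z|$, $T$ and $1/\delta$. This polynomial depends only on $\kappa$.

## 2 Related Work

**Exploration without rewards.** Jin et al. (2020) introduced the task of serving all rewards, and Bai and Jin (2020) applied it to games. In tabular models, a single late reward costs essentially no more than a known one (Zhang et al., 2020; Li et al., 2024); see also Ridel and Cohen (2026). Wagenmaker et al. (2022) reached the same conclusion about the dimension dependence in linear MDPs.

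For $d$-dimensional linear mixture MDPs, Zhang et al. (2021) and Chen et al. (2022b) use $\tilde O(d^2/\epsilon^2)$ episodes. We borrow their idea of maximizing the bonus over value functions. Replacing $d$ by $\Gamma$ in their bounds would give nothing once $\Gamma(T)\ge\sqrt T$. By Theorem 7, this already occurs for every $\kappa>0$.

**Kernel function approximation.** Qiu et al. (2021) and Kayal et al. (2025) study exploration without rewards when all Bellman backups lie in one RKHS on $\mathcal Z$. Hu and Simchi-Levi (2026) determine the minimax regret in the Sobolev case of that model. There the kernel does not depend on the value function, so our question does not arise. We know of no earlier comparison between $\Gamma$ and $\gamma$.

**Techniques.** Lemma A.1 is an analytic version of the compression theorem of Flanders (1962); see also Fortin and Reutenauer (2004). We combine it with sensitivity sampling (Langberg and Schulman, 2010). Our estimator is least-squares conditional density estimation (Sugiyama et al., 2010). Our policy update is related to the multiplicative algorithm for optimal design (Silvey et al., 1978) and to the update of Dayan and Hinton (1997).

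## 3 Preliminaries

### 3.1 Two-player Markov Games

The game has a finite state space $\mathcal S$, a finite action set $\mathcal A$ for each player, a horizon $H$ and a fixed initial state $x_1$. Let $\mathcal Z=\mathcal S\times\mathcal A\times\mathcal A$. At step $h$, the triple $z=(x,a,b)$ gives the max-player a reward $r_h(z)\in[-1,1]$, and the next state is drawn from $\mathbb P_h(\cdot|z)$. The duality gap of Markov policies $(\pi,\nu)$ is
$$\mathrm{Gap}_r(\pi,\nu)=\max_{\pi'}V_1^{\pi',\nu}(x_1)-\min_{\nu'}V_1^{\pi,\nu'}(x_1),$$
where $V_1$ is the expected total reward.

The learner controls both players for $N$ episodes and then outputs $(\pi,\nu)$. It succeeds if the gap is at most $\epsilon$. We distinguish three tasks.

- **Known reward.** The learner sees $r$ at the start and must succeed with probability $1-\delta$.
- **Late reward.** The reward is fixed in advance but shown only after the last episode. For each $r$, the learner must succeed with probability $1-\delta$.
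- **All rewards.** The learner explores without a reward. With probability $1-\delta$, it must succeed for every $r$ simultaneously.

### 3.2 Kernel mixture games

**Assumption 1.** There are a known feature map $\phi(s'|z)$ into a Hilbert space $\mathcal H$ and unknown $\theta_h\in\mathcal H$ such that
$$\mathbb P_h(s'|z)=\langle\phi(s'|z),\theta_h\rangle,\qquad\|\theta_h\|\le B,\qquad\sum_{s'}\|\phi(s'|z)\|\le1 .$$

We may restrict $\mathcal H$ to the span of the features. None of our statistical bounds depends on its dimension. As in Li et al. (2022), put
$$\phi_V(z)=\sum_{s'}V(s')\phi(s'|z),\qquad k_{V,V'}(z,z')=\langle\phi_V(z),\phi_{V'}(z')\rangle .$$

The last condition in Assumption 1 is stronger than their condition $\|\phi_V(z)\|\le\|V\|_\infty$. It holds whenever the transition density, with respect to a known probability measure, lies in the RKHS of a kernel bounded by one.

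Let $\mu_z(s')=\|\phi(s'|z)\|$ and $\varphi(s',z)=\phi(s'|z)/\mu_z(s')$, with $0/0=0$. Define
$$\Sigma_z=\sum_{s'}\mu_z(s')\varphi(s',z)\varphi(s',z)^\top,\qquad\|V\|_z^2=\sum_{s'}\mu_z(s')V(s')^2\le\|V\|_\infty^2 .$$
Then $\operatorname{tr}\Sigma_z\le1$ and $\mathbb P_h(s'|z)\le B\mu_z(s')$. The mean of $\varphi(s',z)$ under $\mathbb P_h(\cdot|z)$ is $\Sigma_z\theta_h$. By Cauchy–Schwarz, for all $\Delta\in\mathcal H$,
$$|\langle\phi_V(z),\Delta\rangle|\le\|V\|_z\,\|\Delta\|_{\Sigma_z}.\tag{1}$$

## 4 Algorithm

Value-targeted regression keeps one number from each transition. Since the relevant value function is unknown, we use the whole next state. For a batch $(z_i,s_i')_{i\le n}$ and $\lambda\ge1$, let
$$\Lambda=\lambda I+\sum_i\Sigma_{z_i},\qquad\hat\theta=\Lambda^{-1}\sum_i\varphi(s_i',z_i).\tag{2}$$
A *width* of the batch is a function $w:\mathcal Z\to[0,1]$, computed from $z_1,\dots,z_n$ alone, such that
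$$w^\circ(z)\le w(z)\le2w^\circ(z),\qquad w^\circ(z)=\sqrt\lambda\max_{\|V\|_\infty\le1}\|\phi_V(z)\|_{\Lambda^{-1}}\le1.\tag{3}$$
Set
$$R=\lceil2H\log|\mathcal A|+\log(2/\delta)\rceil,\quad\iota=\log(8RH|\mathcal Z||\mathcal S|/\delta),\quad\beta=B+\sqrt{2B\iota}+2\iota .$$

**Algorithm 1** (`KernelExplore`). The inputs are $n$ and $\lambda$. Let $\sigma^1$ be the uniform joint policy. For $t=1,\dots,R$:

1. For each $h$, run $2n$ new episodes of $\sigma^t$ and keep only their transitions at step $h$. Half form the *stored* batch and half the *steering* batch.
2. For the stored batch, compute $\Lambda_h^t$ and a width $w_h^t$. For the steering batch, compute $(\tilde\Lambda_h^t,\tilde\theta_h^t)$ by (2) with regularizer $1$.
3. Set $G_{H+1}^t=0$. For $h=H,\dots,1$, set
$$F_h^t(z)=\Pi_{[1/n,\,H-h+1]}\Big[w_h^t(z)+\langle\phi_{G_{h+1}^t}(z),\tilde\theta_h^t\rangle+\beta\|\phi_{G_{h+1}^t}(z)\|_{(\tilde\Lambda_h^t)^{-1}}\Big],$$
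$$G_h^t(x)=\sum_{a,b}\sigma_h^t(a,b|x)F_h^t(x,a,b).$$
4. Set $\sigma_h^{t+1}(a,b|x)=\sigma_h^t(a,b|x)F_h^t(x,a,b)/G_h^t(x)$.

The algorithm uses $N=2RHn$ episodes.

**Planning.** Let $\hat\theta_h^t$ be the estimate (2) from the stored batch. Let $t(h,z)$ minimize $w_h^t(z)$ over $t$, and call the minimum $u_h(z)$. Given $r$, set $\hat V_{H+1}=0$ and, for $h=H,\dots,1$,
$$\hat Q_h(z)=\Pi_{[-(H-h+1),\,H-h+1]}\big[r_h(z)+\langle\phi_{\hat V_{h+1}}(z),\hat\theta_h^{t(h,z)}\rangle\big].\tag{4}$$
Let $\hat V_h(x)$ be the value of the matrix game $\hat Q_h(x,\cdot,\cdot)$, and let $(\pi_h(\cdot|x),\nu_h(\cdot|x))$ be a saddle point.

**Computational efficiency.** The square of $w^\circ(z)$ is the maximum of a positive semidefinite form $v^\top Mv$ over a cube. Nesterov (1998) showed that $\max\{\langle M,C\rangle:C\succeq0,\ C_{ss}\le1\}$ lies between this maximum and $\pi/2$ times it. Solving this program approximately therefore gives a width. All other steps are linear algebra on Gram matrices, or linear programs. The running time is polynomial in $|\mathcal Z|$ and $N$.

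## 5 Main Results

**Definition 1.** With $V_i$ ranging over test functions and $z_i$ over $\mathcal Z$, let
$$\Gamma(T)=\max_{V_1,\dots,V_T}\ \max_{z_1,\dots,z_T}\tfrac12\log\det\big(I+[k_{V_i,V_j}(z_i,z_j)]_{i,j}\big).$$
Let $\gamma(T)$ be the same maximum restricted to $V_1=\dots=V_T$. Non-integer arguments are rounded down. With $\Lambda$ as in (2), let
$$D(n,\lambda)=\max_{z_1,\dots,z_n}\sum_{i=1}^n\max_{\|V\|_\infty\le1}\|\phi_V(z_i)\|_{\Lambda^{-1}}^2 .$$

Our $\Gamma(T)$ is $\Gamma_K(T,H^2)$ in the notation of Li et al. (2022). We write $\mathcal M(\kappa,\gamma_0,B)$ for the class of games that satisfy Assumption 1 and have $\gamma(T)\le\gamma_0T^\kappa$ for all $T$.

In $D$, each point chooses its own value function. The following inequality controls it by a single one.

**Theorem 1 (One value function controls many).** *Let $1\le\lambda\le n$ and $D=D(n,\lambda)$. Then either $D<1$ or*
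$$D\le4000\,\gamma\Big(12\,D\,\frac n\lambda\log(2|\mathcal S|)\Big).$$

On $\mathcal M(\kappa,\gamma_0,B)$ with $\kappa<1$, solving for $D$ gives
$$D(n,\lambda)=\tilde O\big((n/\lambda)^{\kappa/(1-\kappa)}\big).\tag{5}$$
This improves on the trivial bound $n/\lambda$ exactly when $\kappa<1/2$.

**Theorem 2 (Late reward).** *Under Assumption 1, for each fixed $r$, with probability at least $1-\delta$,*
$$\mathrm{Gap}_r(\pi,\nu)\le\mathcal E:=74H^3\beta^2\sqrt{\frac{\lambda D(n+1,\lambda)+\gamma(n+1)+1}{n}} .$$

Taking $\lambda=1$ and applying (5) gives $\mathcal E^2=\tilde O(n^{-(1-2\kappa)/(1-\kappa)})$, and hence the following.

**Corollary 3 (Sample complexity).** *On $\mathcal M(\kappa,\gamma_0,B)$ with $\kappa<1/2$, `KernelExplore` solves the late-reward task in $\tilde O(\epsilon^{-(2-2\kappa)/(1-2\kappa)})$ episodes.*

**Theorem 4 (Lower bound).** *Let $H=2$. Suppose that an algorithm solves the late-reward task on $\mathcal M(\kappa,2/\kappa,3)$ in $N$ episodes with $\delta=1/4$.*

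*(a) If $0<\kappa<1/2$ and $\epsilon\le1/5$, then $N=\Omega(\epsilon^{-(2-2\kappa)/(1-2\kappa)})$. This holds already on games with $|\mathcal Z|$ polynomial in $1/\epsilon$.*

*(b) If $1/2\le\kappa<1$ and $\epsilon=1/5$, then $N=\Omega(|\mathcal Z|^{1/3})$ on a family of arbitrarily large games.*

**Remark.** The threshold comes from Parseval's identity. Suppose that each action tilts the next-state distribution at its own frequency. A test function can have correlation $\eta$ with at most $\eta^{-2}$ frequencies, so $\gamma(T)=O(\sqrt T)$ however many actions there are. Yet a late reward can ask about any one frequency. Theorem 1 shows that no kernel behaves worse than this example, up to logarithms.

**Remark.** If every $k_{V,V}$ has rank at most $d$, then $\gamma(T)\le\frac d2\log(1+T)$. Theorems 1 and 2 then give $N=\tilde O(d/\epsilon^2)$, up to further logarithms in $d/\epsilon$. Thus the exponent of $\epsilon$ is unaffected by a late reward in finite rank, as in the literature on linear models.

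## 6 All Rewards, Known Rewards, and the Effective Dimension

### 6.1 Serving all rewards

A larger regularizer makes the guarantee uniform.

**Theorem 5 (All rewards).** *Under Assumption 1, with probability at least $1-\delta$, every $r$ satisfies $\mathrm{Gap}_r(\pi,\nu)\le\mathcal E+2H^2\beta/\sqrt\lambda$. On $\mathcal M(\kappa,\gamma_0,B)$ with $\kappa<1/2$, the all-rewards task is therefore solved in $\tilde O(\epsilon^{-(4-6\kappa)/(1-2\kappa)})$ episodes.*

Theorem 4 also applies to this harder task, so its threshold is again $1/2$. Below the threshold, our upper and lower bounds for it differ by a factor $\epsilon^{-2}$.

### 6.2 The known-reward benchmark

With a known reward, the usual kernel bandit exponent (Scarlett et al., 2017) persists on both sides of the threshold.

**Proposition 6.** *For every $0<\kappa<1$, the known-reward task on $\mathcal M(\kappa,\gamma_0,B)$ can be solved in $\tilde O(\epsilon^{-2/(1-\kappa)})$ episodes. For $H=2$, $\delta=1/4$ and small $\epsilon$, it requires $\Omega(\epsilon^{-2/(1-\kappa)})$ episodes on $\mathcal M(\kappa,2/\kappa,3)$, with $|\mathcal Z|$ polynomial in $1/\epsilon$.*

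### 6.3 How large can the effective dimension be?

**Theorem 7.** *On $\mathcal M(\kappa,\gamma_0,B)$ with $0<\kappa<1/2$, we have $\Gamma(T)=\tilde O(T^{(1-\kappa)/(2-3\kappa)})$. For infinitely many $T$, a game of size polynomial in $T$ in $\mathcal M(\kappa,2/\kappa,3)$ attains this order. For $1/2\le\kappa<1$ and every $T$, that class contains a game of size polynomial in $T$ with $\Gamma(T)=\Omega(T)$.*

## 7 Conclusions

We determined the minimax exponent of $\epsilon$ for learning kernel mixture games with a late reward, in terms of the information gain of one value function. It exceeds the known-reward exponent for every $\kappa>0$ and becomes infinite when that gain reaches $\sqrt T$. We did not optimize the dependence on $H$ and $B$, and our bounds contain logarithms of $|\mathcal Z|$. The exact exponent for the all-rewards task remains open. So does the extension of our upper bounds to the weaker normalization of Li et al. (2022).

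# Appendix

Appendix A proves Theorem 1, and Appendix B analyzes the algorithm. Appendix C proves the lower bounds, and Appendix D proves Theorem 7. For positive semidefinite $M,M'$ and $c\ge0$, we use the standard inequalities
$$\begin{aligned}\log\det(I+M+M')&\le\log\det(I+M)+\log\det(I+M'),\\ \log\det(I+cM)&\le\max\{1,c\}\log\det(I+M).\end{aligned}\tag{6}$$

## A Proof of Theorem 1

### A.1 A compression lemma

**Lemma A.1.** *Let $X_1,\dots,X_m$ be real matrices of the same size. Let $f=\mathbb E\log\det(I+X_\xi X_\xi^\top)$, where $X_\xi=\sum_k\xi_kX_k$ and the $\xi_k$ are independent standard Gaussians. Then there are real orthogonal projections $P,P'$, each of rank at most $12f$, such that*
$$\sum_k\|(I-P)X_k(I-P')\|_F^2\le16f .$$

*Proof.* Let $g_k$ be independent standard complex Gaussians. Put
$$X=\sum_kg_kX_k,\qquad A=I+XX^*,\qquad A'=I+X^*X .$$
Write $X=Y+iY'$ with $Y,Y'$ real. Then $XX^*\preceq2YY^\top+2Y'Y'^\top$, and both $\sqrt2Y$ and $\sqrt2Y'$ are distributed as $X_\xi$. By (6), $\mathbb E\log\det A\le2f$.

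The Wirtinger derivative of $A^{-1}X$ in $g_k$ is
$$A^{-1}X_k(I-X^*A^{-1}X)=A^{-1}X_kA'^{-1}.$$
Gaussian integration by parts states that $\mathbb E[\bar g_k\psi]=\mathbb E[\partial\psi/\partial g_k]$. Hence $\Xi=\sum_k\operatorname{tr}(X_k^\top A^{-1}X_kA'^{-1})\ge0$ satisfies
$$\mathbb E\,\Xi=\sum_k\mathbb E\big[\bar g_k\operatorname{tr}(X_k^\top A^{-1}X)\big]=\mathbb E\operatorname{tr}(X^*A^{-1}X)\le\mathbb E\log\det A .$$
The last step uses $x/(1+x)\le\log(1+x)$.

Fix $g$ with $\log\det A+\Xi\le4f$. At most $4f/\log2\le6f$ singular values of $X$ exceed $1$. Let $P_0,P_0'$ project onto the corresponding left and right singular subspaces. Then $A^{-1}\succeq\frac12(I-P_0)$ and $A'^{-1}\succeq\frac12(I-P_0')$, so
$$\sum_k\|(I-P_0)X_k(I-P_0')\|_F^2\le4\Xi\le16f .$$
Finally, enlarge each subspace to the span of the real and imaginary parts of its vectors. This at most doubles the ranks and cannot increase the sum. ∎

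### A.2 Completing the proof

Fix $z_1,\dots,z_n$ attaining $D$, and assume that $D\ge1$. Let $\ell_i=\max_V\|\phi_V(z_i)\|_{\Lambda^{-1}}^2$, attained at a test function $V_i$. Each $\ell_i$ is positive because $\langle\phi_{\mathbf 1}(z_i),\theta_1\rangle=1$. Put $m=\lfloor D\rfloor$.

**Step 1: a nearly diagonal subsystem.** Draw $i_1,\dots,i_m$ independently, choosing $i$ with probability $\ell_i/D$. Define
$$y_k=z_{i_k},\qquad U_k=V_{i_k},\qquad\omega_k=1/\ell_{i_k},\qquad\Delta_k=\sqrt{\omega_k}\,\Lambda^{-1}\phi_{U_k}(y_k).$$
Then $\|\Delta_k\|_\Lambda=1$, so $\|\Delta_k\|^2\le1/\lambda$.

For a function $U$ on $\mathcal S$, let $X_U$ have rows $\sqrt{\omega_j}\,\phi_U(y_j)^\top$. Let $\boldsymbol\Delta$ have columns $\Delta_k$, and put $M_U=X_U\boldsymbol\Delta$. This $m\times m$ matrix is linear in $U$. Cauchy–Schwarz and the definition of $\ell_i$ give
$$M_{U_k}(k,k)=1,\qquad|M_U(j,j)|\le\|U\|_\infty .\tag{7}$$
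By (1),
$$|M_U(j,k)|\le\|U\|_{y_j}\,\rho_{jk},\qquad\rho_{jk}^2:=\omega_j\|\Delta_k\|_{\Sigma_{y_j}}^2 .\tag{8}$$
For $j\ne k$, independence gives
$$\mathbb E[\rho_{jk}^2\mid i_k]=\frac1D\sum_i\|\Delta_k\|_{\Sigma_{z_i}}^2\le\frac1D .$$
Also $\mathbb E\,\omega_j=n/D$. Since $m\le D$, we can fix a draw with
$$\sum_{j\ne k}\rho_{jk}^2\le2m,\qquad\sum_j\omega_j\le2n .\tag{9}$$

**Step 2: one random value function.** We apply Lemma A.1 to the matrices $\lambda^{-1/2}X_{U_k}$. Their Gaussian combination is $\lambda^{-1/2}X_W$, where $W=\sum_k\xi_kU_k$.

Each $W(s)$ is a centered Gaussian of variance at most $m$, so $\mathbb Ee^{W(s)^2/(4m)}\le\sqrt2$. By Jensen's inequality,
$$\mathbb E\|W\|_\infty^2\le mL,\qquad L=4\log(2|\mathcal S|).$$
Consider the test function $W/\|W\|_\infty$ and the design that repeats each $y_j$ exactly $\lceil mL\omega_j/\lambda\rceil$ times. By (9), this design has at most $2mLn/\lambda+m$ points. This is at most $T:=12D(n/\lambda)\log(2|\mathcal S|)$. Therefore (6) gives
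$$f\le\mathbb E\max\Big\{1,\frac{\|W\|_\infty^2}{mL}\Big\}\cdot2\gamma(T)\le4\gamma(T).\tag{10}$$

The lemma provides projections $P$ on $\mathbb R^m$ and $P'$ on $\mathcal H$, of rank at most $p:=12f$, with
$$\sum_k\|(I-P)X_{U_k}(I-P')\|_F^2\le16f\lambda .$$
Let $Q$ be the orthogonal projection of $\mathbb R^m$ onto the range of $\boldsymbol\Delta^\top P'$. It has rank at most $p$, and $P'\boldsymbol\Delta(I-Q)=0$. Define
$$\Theta=\sum_k\big[(I-P)M_{U_k}(I-Q)\big]_{kk}.$$
We have $(I-P)M_{U_k}(I-Q)=(I-P)X_{U_k}(I-P')\boldsymbol\Delta(I-Q)$. Cauchy–Schwarz then gives
$$\Theta\le\sqrt{16f\lambda}\,\|\boldsymbol\Delta\|_F\le4\sqrt{fm}.\tag{11}$$

**Step 3: the projections cannot remove the diagonal.** By (7),
$$\Theta=m-\sum_k[PM_{U_k}]_{kk}-\sum_k[M_{U_k}Q]_{kk}+\sum_k[PM_{U_k}Q]_{kk}.$$
Split each $M_{U_k}$ into its diagonal and off-diagonal parts.

By (7), the diagonal parts contribute at most $\operatorname{tr}P$, $\operatorname{tr}Q$ and $\|P\|_F\|Q\|_F$ in absolute value to the three sums. Each of these is at most $p$.

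By (8) and (9), the off-diagonal parts contribute at most $\sqrt{2mp}$ in absolute value to each of the first two sums.

By linearity in $U$, their contribution to the third sum equals
$$\sum_{j\ne l}M_{W_{jl}}(j,l),\qquad W_{jl}=\sum_kP_{kj}Q_{lk}U_k .$$
Since $Q$ is a contraction, every state $s$ satisfies
$$\sum_lW_{jl}(s)^2\le\sum_kP_{kj}^2U_k(s)^2\le P_{jj}.$$
Integrating against $\mu_{y_j}$ and summing over $j$ gives $\sum_{j,l}\|W_{jl}\|_{y_j}^2\le p$. By (8) and (9), this contribution is also at most $\sqrt{2mp}$ in absolute value.

Thus $\Theta\ge m-3p-3\sqrt{2mp}$. Together with (11), this gives $m\le36f+19\sqrt{fm}$, so $m\le434f$. By (10), $D\le2m\le4000\gamma(T)$. ∎

## B Proof of Results for `KernelExplore`

### B.1 Estimation

**Lemma B.1.** *Given $z_1,\dots,z_n$, let the $s_i'\sim\mathbb P_h(\cdot|z_i)$ be independent. Write $\hat\theta-\theta_h=\zeta-\lambda\Lambda^{-1}\theta_h$, where*
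$$\zeta=\Lambda^{-1}\sum_i\big(\varphi(s_i',z_i)-\Sigma_{z_i}\theta_h\big).$$
*Every $v\in\mathcal H$ satisfies $|\langle v,\lambda\Lambda^{-1}\theta_h\rangle|\le B\sqrt\lambda\|v\|_{\Lambda^{-1}}$. For fixed $v$, with probability at least $1-2e^{-\iota}$,*
$$|\langle v,\zeta\rangle|\le(\beta-B)\|v\|_{\Lambda^{-1}},\quad\text{and hence}\quad|\langle v,\hat\theta-\theta_h\rangle|\le\beta\sqrt\lambda\|v\|_{\Lambda^{-1}}.$$

*Proof.* The first claim follows from Cauchy–Schwarz and $\Lambda\succeq\lambda I$. The summands of $\langle v,\zeta\rangle$ are independent, centered, and bounded by $2\|v\|_{\Lambda^{-1}}$. Since $\mathbb P_h(\cdot|z)\le B\mu_z$, their variances sum to at most
$$B\sum_i\|\Lambda^{-1}v\|_{\Sigma_{z_i}}^2\le B\|v\|_{\Lambda^{-1}}^2 .$$
Bernstein's inequality completes the proof. ∎

**Lemma B.2.** *Let $z_0,\dots,z_n$ be i.i.d., and build $\Lambda$ and $w$ from $z_1,\dots,z_n$. Then*
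$$\mathbb E\,w(z_0)\le\sqrt{8\lambda D(n+1,\lambda)/n}.$$
*For a fixed test function $V$, we also have $\mathbb E\|\phi_V(z_0)\|_{\Lambda^{-1}}\le2\sqrt{\gamma(n+1)/n}$.*

*Proof.* Let $\Lambda_+=\Lambda+\Sigma_{z_0}$. Then $\Lambda_+\preceq2\Lambda$, and $\Lambda_+$ is symmetric in the $n+1$ points. Exchangeability gives
$$\mathbb E\,w^\circ(z_0)^2\le2\lambda D(n+1,\lambda)/(n+1).$$
For fixed $V$, (1) gives $\Lambda_+\succeq I+M$, where $M=\sum_{i=0}^n\phi_V(z_i)\phi_V(z_i)^\top$. Hence
$$\sum_{i=0}^n\|\phi_V(z_i)\|_{\Lambda_+^{-1}}^2\le\operatorname{tr}\big(M(I+M)^{-1}\big)\le2\gamma(n+1).$$
Exchangeability and Jensen's inequality give both claims. ∎

### B.2 Exploration

**Lemma B.3.** *Run Algorithm 1 with any functions $w_h^t:\mathcal Z\to[0,1]$ computed from the triples of the corresponding stored batch. Suppose that, given the earlier rounds, $\mathbb E\,w_h^t(z_0)\le\alpha$ for an independent step-$h$ triple $z_0$ of $\sigma^t$. Then with probability at least $1-3\delta/4$,*
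$$\max_\sigma\mathbb E^\sigma\sum_hu_h(z_h)\le e^2y,\qquad y=H\Big(\alpha+4\beta H\sqrt{\gamma(n+1)/n}+1/n\Big),$$
*where $\sigma$ ranges over joint Markov policies.*

*Proof.* Given $\sigma^t$, the function $G_{h+1}^t$ is independent of the steering batch at step $h$. By Lemma B.1 and a union bound, with probability at least $1-\delta/4$, for all $t,h$,
$$w_h^t+\mathbb P_hG_{h+1}^t\le F_h^t\le w_h^t+\mathbb P_hG_{h+1}^t+2\beta\|\phi_{G_{h+1}^t}\|_{(\tilde\Lambda_h^t)^{-1}}+1/n .\tag{12}$$

Unrolling the upper bound along $\sigma^t$ gives $G_1^t(x_1)\le Y_t$, where
$$Y_t=\mathbb E^{\sigma^t}\sum_h\Big[w_h^t(z_h)+2\beta\|\phi_{G_{h+1}^t}(z_h)\|_{(\tilde\Lambda_h^t)^{-1}}+1/n\Big].$$
This expectation is over a new trajectory only. By Lemma B.2, the mean of $Y_t$ given the earlier rounds is at most $y$. Hence $\mathbb E\prod_tY_t\le y^R$. By Markov's inequality, with probability at least $1-\delta/2$,
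$$\Big(\prod_tY_t\Big)^{1/R}\le(2/\delta)^{1/R}y\le ey .$$

Let $\bar F_h,\bar G_h$ be the pointwise geometric means of $F_h^t,G_h^t$ over $t\in[R]$. On the two events above, $\bar G_1(x_1)\le ey$. The policy update gives
$$1\ge\sigma_h^{R+1}(a,b|x)=|\mathcal A|^{-2}\big(\bar F_h(x,a,b)/\bar G_h(x)\big)^R .$$
Therefore $\bar F_h(x,a,b)\le e^{1/H}\bar G_h(x)$ for every joint action.

The geometric mean is concave and homogeneous, hence superadditive. The lower bound in (12) thus gives $\bar F_h\ge u_h+\mathbb P_h\bar G_{h+1}$. Combining these two facts,
$$\bar G_h(x)\ge e^{-1/H}\max_{a,b}\,(u_h+\mathbb P_h\bar G_{h+1})(x,a,b).$$
Backward induction gives $\bar G_1(x_1)\ge e^{-1}\max_\sigma\mathbb E^\sigma\sum_hu_h(z_h)$. ∎

### B.3 Proof of Theorems 2 and 5

Let $\varepsilon_h=|\hat Q_h-r_h-\mathbb P_h\hat V_{h+1}|$. For every $\pi'$, the saddle-point property gives $\hat V_h(x)\ge\mathbb E_{\pi'_h\times\nu_h}\hat Q_h(x,a,b)$. Backward induction yields
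$$V_1^{\pi',\nu}(x_1)-\hat V_1(x_1)\le\mathbb E^{\pi'\times\nu}\sum_h\varepsilon_h(z_h).$$
The symmetric bound holds for the min-player, so
$$\mathrm{Gap}_r(\pi,\nu)\le2\max_\sigma\mathbb E^\sigma\sum_h\varepsilon_h(z_h).\tag{13}$$
The clipping in (4) cannot increase $\varepsilon_h$, because $r_h+\mathbb P_h\hat V_{h+1}$ lies in the clipping interval.

Exploration never uses the next states of stored transitions, and each of them comes from its own episode. We may therefore draw them independently after exploration ends.

*Fixed reward.* The function $\hat V_{h+1}$ depends on stored next states only at steps after $h$. Apply Lemma B.1 to $v=\phi_{\hat V_{h+1}}(z)$ for all $t,h,z$. By (3), $\varepsilon_h\le H\beta u_h$ for all $h$, with probability at least $1-\delta/4$. Now use Lemma B.3 with $\alpha=\sqrt{8\lambda D(n+1,\lambda)/n}$. By (13), the gap is at most $2e^2H\beta y\le\mathcal E$. This proves Theorem 2.

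*All rewards.* Apply Lemma B.1 instead to $v=\varphi(s',z)$ for all $t,h,s',z$. With probability at least $1-\delta/4$, all the resulting noise terms satisfy $|\langle\varphi(s',z),\zeta\rangle|\le\beta/\sqrt\lambda$. Since $\phi_V(z)=\sum_{s'}\mu_z(s')V(s')\varphi(s',z)$, every $V$ then satisfies
$$|\langle\phi_V(z),\zeta\rangle|\le\|V\|_\infty\beta/\sqrt\lambda .$$
The bias bound of Lemma B.1 is deterministic. Thus $\varepsilon_h\le H\beta(u_h+\lambda^{-1/2})$ for every reward, and (13) gives the first claim of Theorem 5.

For the second claim, take $\lambda=(4H^2\beta/\epsilon)^2$. By (5), $\mathcal E\le\epsilon/2$ for some $n$ with $n/\lambda=\tilde O(\epsilon^{-(2-2\kappa)/(1-2\kappa)})$. ∎

### B.4 Upper bound in Proposition 6

For $h=H,\dots,1$, make a separate run of Algorithm 1 with $\lambda=1$ and confidence $\delta/H$. In this run, use
$$w_h^t(z)=\|\phi_{\hat V_{h+1}/H}(z)\|_{(\Lambda_h^t)^{-1}},$$
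and set $w_{h'}^t=0$ for $h'\ne h$. Compute $\hat Q_h$ and $\hat V_h$ from the run by (4).

Lemma B.1 again gives $\varepsilon_h\le H\beta u_h$. By Lemma B.2, Lemma B.3 applies with $\alpha=2\sqrt{\gamma(n+1)/n}$. Summing over $h$ in (13) bounds the gap by $O\big(H^4\beta^2\sqrt{(\gamma(n+1)+1)/n}\big)$. Hence $n=\tilde O(\epsilon^{-2/(1-\kappa)})$ suffices. ∎

## C Proof of the Lower Bounds

### C.1 A family of feature maps

Fix integers $m,J\ge1$ and a number $\tau\in(0,1]$, and put $\eta=\tau/\sqrt J$. Let $\mathcal Y$ be a Boolean cube with $m<|\mathcal Y|\le2m$. Let $\chi_1,\dots,\chi_m$ be distinct nonconstant Walsh characters on $\mathcal Y$, and put $\chi_0=0$.

Take $\mathcal S=[J]\times\mathcal Y$ and $\mathcal A=\{0,\dots,m\}$. For orthonormal vectors $e_0$ and $e_{a,l}$, define
$$\phi\big((l,y)\,|\,x,a,b\big)=\frac{e_0+\tau\chi_a(y)e_{a,l}}{2|\mathcal S|}.$$
This map satisfies the normalization in Assumption 1, and $\theta=2e_0$ gives uniform transitions.

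For a test function $V$, let $c_{a,l}=\mathbb E_y[V(l,y)\chi_a(y)]$ and $v_a^2=J^{-1}\sum_lc_{a,l}^2$. Parseval's identity gives $\sum_av_a^2\le1$. The components of $\phi_V(x,a,b)$ orthogonal to $e_0$ have norm at most $\eta v_a$, and they are mutually orthogonal for distinct $a$.

Suppose that a design of size $T$ uses action $a$ exactly $T_a$ times. By (6), its information gain is at most
$$\tfrac12\log(1+T)+\tfrac12\sum_{a\ge1}\log(1+T_a\eta^2v_a^2).$$
Using $1+x^2\le(1+x)^2$, Jensen's inequality and $\sum_a\sqrt{T_a}\,v_a\le\sqrt T$, we obtain
$$\gamma(T)\le\tfrac12\log(1+T)+m\log\big(1+\eta\sqrt T/m\big).$$
Recall that $\log(1+x)\le x^c/c$ for $0<c\le1$. It follows that $\gamma(T)\le(2/\kappa)T^\kappa$ for all $T$ in each of two cases:

- $\kappa<1/2$ and $m\le\eta^{-q}$, where $q=2\kappa/(1-2\kappa)$;
- $1/2\le\kappa<1$ and $m$ is arbitrary.

### C.2 Proof of Theorem 4

Take $J=1$ and $\eta=\tau=5\epsilon$. In case (a) let $m=\lfloor\eta^{-q}\rfloor$. In case (b) let $m$ be arbitrary. Always set $\theta_2=2e_0$.

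Under the null model $\theta_1=2e_0$, some action $a\ge1$ is played at step 1 at most $N/m$ times in expectation. Exploration does not see the reward, so we may choose the reward after identifying $a$. Set $r_1=0$, and let $r_2$ be $\chi_a$ evaluated at the current state.

Consider $\theta_1^\pm=2e_0\pm e_{a,1}$, which have norm less than $3$. Under $\theta_1^\pm$, action $a$ leads to the distribution $(1\pm\eta\chi_a/2)/|\mathcal S|$ and has value $\pm\eta/2$. All other actions have value $0$. Success therefore requires $\pi_1(a|x_1)\ge3/5$ under $\theta_1^+$ and $\pi_1(a|x_1)\le2/5$ under $\theta_1^-$. The two laws of the interaction must be at total variation distance at least $1/2$.

Each use of $a$ at step 1 contributes $-\frac12\log(1-\eta^2/4)\le\eta^2/6$ to the Kullback–Leibler divergence of the null from either alternative. The chain rule and Pinsker's inequality give
$$\tfrac12\le2\sqrt{N\eta^2/(12m)},\qquad\text{so}\qquad N\ge\frac{3m}{4\eta^2}.$$
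In case (a) this has order $\epsilon^{-2-q}$, and $2+q=(2-2\kappa)/(1-2\kappa)$. The bound $|\mathcal Z|\le8m^3$ gives the size claim in (a) and proves (b). ∎

### C.3 Lower bound in Proposition 6

Take $J=1$ and $\eta=\tau=5\epsilon$, but use the same character $\chi_1$ for every action $a\ge1$. Then
$$\gamma(T)\le\tfrac12\log(1+T)+\tfrac m2\log(1+\eta^2T/m).$$
This is at most $T^\kappa/\kappa$ for $m=\lfloor\eta^{-2\kappa/(1-\kappa)}\rfloor$. Assume that $\epsilon$ is small enough that $m\ge16$, and announce $r_1=0$, $r_2=\chi_1$.

Under the null, some $a\ge1$ is played at step 1 at most $2N/m$ times in expectation and also satisfies $\Pr(\pi_1(a|x_1)>1/2)\le4/m\le1/4$. Under $\theta_1=2e_0+e_{a,1}$, this probability must be at least $3/4$. Pinsker's inequality gives $1/2\le\sqrt{N\eta^2/(6m)}$. Hence $N\ge3m/(2\eta^2)=\Omega(\epsilon^{-2/(1-\kappa)})$. ∎

## D Proof of Theorem 7

*Upper bound.* Fix vectors $v_i=\phi_{V_i}(z_i)$ for $i\in[T]$, and let $1\le\lambda\le T$. Let $E$ project onto the eigenspaces of $\sum_i\Sigma_{z_i}$ with eigenvalue above $\lambda$. Since $\operatorname{tr}\Sigma_z\le1$, its rank is at most $T/\lambda$. Moreover, $I-E\preceq2\lambda\Lambda^{-1}$.

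The Gram matrix of the $v_i$ is the sum of the Gram matrices of the $Ev_i$ and of the $(I-E)v_i$. By (6) and $\log\det(I+M)\le\operatorname{tr}M$,
$$2\Gamma(T)\le\frac T\lambda\log(1+T)+2\lambda D(T,\lambda).$$
Apply (5) and choose $T/\lambda=T^{(1-\kappa)/(2-3\kappa)}$.

*Lower bound.* Use the family of Section C.1 with $\tau=1$ and $J$ a power of two. Let $\psi$ range over the $J$ Walsh characters on $[J]$. For $V(l,y)=\psi(l)\chi_a(y)$ with $a\ge1$,
$$\phi_V(x,a,b)=\frac1{2J}\sum_l\psi(l)e_{a,l}.$$
These $mJ$ vectors are orthogonal and have squared norm $1/(4J)$. Repeating each of them $J$ times gives
$$\Gamma(mJ^2)\ge\frac{mJ}{2}\log\frac54 .$$
For $\kappa<1/2$, take $m=\lfloor J^{q/2}\rfloor$. The resulting exponent is $(q+2)/(q+4)=(1-\kappa)/(2-3\kappa)$. For $\kappa\ge1/2$, take $J=1$ and $m=T$. ∎
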